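# The Price of Reusable Geometry in Residual-Law Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval-based conformal prediction trains an encoder with a proper scoring rule and only afterwards turns the retrieved residuals into ellipsoids or other sets. We ask how large a coverage error can hide below the regret that the scoring rule charges to $n$ perfectly retrieved residuals, and we call this error the *resolution* of the rule. For bounded densities on a cube of dimension $d\ge2$, the energy score has resolution $n^{-1/(d+2)}$ over ellipsoids, and the best kernel score has resolution $n^{-1/(d+1)}$. We determine the optimum over all proper scoring rules: up to logarithms, it is
$$n^{-1/4-1/(4d)}.$$
The exponent therefore need not vanish with the dimension, but no proper rule reaches the accuracy $n^{-1/2}$ of the retrieved residuals themselves. One bounded, strictly proper rule attains the upper bound for all semialgebraic families of convex sets at once. It yields local-coverage guarantees for geometries chosen after training. If a single moment-based ellipsoid is specified before training, $n^{-1/2}$ is attainable up to logarithms.

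## 1 Introduction

Adaptive conformal methods shape each prediction set from an estimate of the conditional error distribution. Split calibration supplies marginal coverage whatever the estimate. Local coverage depends on whether the estimate assigns the right probability to the sets that are eventually used.

Factorized Conformal Prediction (FacCP; Anonymous, 2026) takes the estimate to be a weighted collection of stored residuals and learns the weights by minimizing the energy score. A main attraction is reuse: the shape of the set can be chosen after training. The local-coverage analysis, however, begins from an assumed bound on geometry error. Strict propriety identifies the target of training, but does not say how much geometry error a small loss permits.

The discreteness of a retrieved law makes this a question of design. The logarithmic score, and with it Pinsker's inequality, is unavailable. Moreover, even $n$ independent draws from the correct law incur regret. A wrong law with smaller regret will be preferred to them. Which loss keeps such wrong laws closest to the truth on all sets that might later be used, and how close is that?

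We answer this question up to logarithmic factors. Our contributions are:

1. We find the exact order of the resolution for the energy score and for the best kernel score. Both exponents vanish as $d$ grows.
2. We prove the lower bound $n^{-(d+1)/(4d)}$ for every proper scoring rule, without smoothness or invariance assumptions.
3. We construct a rule that attains this exponent and derive pivotality and local-coverage bounds for encoders selected with it.
4. We show that the gap to $n^{-1/2}$ disappears for one ellipsoid specified in advance, and for axis-parallel boxes.

## 2 Related Work

Conformal sets built from estimated conditional laws have approximate conditional coverage when the estimate is accurate (Chernozhukov et al., 2021; Plassier et al., 2025). FacCP expresses this through pivotality and gives retrieval rates in energy distance. Kunkel et al. (2026) obtain minimax rates for distributional regression under the Fourier scores. These include the energy scores, as well as more sensitive scores that require regular forecasts. Such results fix the loss and optimize the estimator. We optimize the loss.

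The weak discrimination of the energy score and the influence of ensemble size have been documented empirically (Pinson & Tastu, 2013; Ziel & Berk, 2019). That finite-ensemble regret can reverse a ranking is the motivation for fair scores (Ferro, 2014). Steinwart & Ziegel (2021) show that kernel distances are not equivalent to total variation. The closest quantitative work is Gerber et al. (2023). They compare generalized energy distances and halfspace discrepancy with total variation for smooth densities, and show that rougher energy kernels do better. Pagès & Panloup (2026) compare box discrepancy with Wasserstein distances. These comparisons concern particular distances. We know of no earlier determination of the best comparison available to an arbitrary proper rule.

Several of our tools are classical. Bayes acts generate proper rules (Grünwald & Dawid, 2004). An $\ell_1$-penalized density fit matches all dictionary moments up to the penalty (Dudík et al., 2007; Bunea et al., 2010), and entropy makes an optimizer stable (Nesterov, 2005). The advantage of sparse over linear methods echoes Barron (1993). Our lower bound combines an Assouad-type hypercube (Tsybakov, 2009), a prior of the kind used with van Trees' inequality (Gill & Levit, 1995), and averaging over random sets as in discrepancy theory (Beck & Chen, 1987).

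## 3 Problem Statement

Residuals lie in $\mathcal R=[0,1)^d$ with $d\ge2$. Let $\mu$ be the uniform law, and let $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. Let $\mathcal P$ be the set of laws on $\mathcal R$, and $\mathcal P_M$ those with density at most a fixed $M\ge2$. True laws belong to $\mathcal P_M$, while forecasts may be discrete. We write $Pf=\int f\,dP$.

**Scores.** A scoring rule is a measurable map $S:\mathcal P\times\mathcal R\to\mathbb R$ with each $S(Q,\cdot)$ bounded. Its regret is
$$D_S(P,Q)=PS(Q,\cdot)-PS(P,\cdot).$$
The rule is proper if $D_S\ge0$, and strictly proper if equality forces $Q=P$. A *kernel score* has the form $\|Q\Phi-\Phi(r)\|^2$, where $\Phi$ is a bounded measurable map into a separable Hilbert space. Its regret is $\|(P-Q)\Phi\|^2$. The energy score $\mathrm{ES}$ is the case $\|\Phi(r)-\Phi(r')\|^2=|r-r'|$ (Gneiting & Raftery, 2007).

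**Geometries.** For a class $\mathcal A$ of closed convex subsets of $\mathbb R^d$, let $\|P-Q\|_{\mathcal A}$ be the supremum of $|P(A)-Q(A)|$ over the members of $\mathcal A$ and their interiors.

- The class is *parametric* if $\mathcal A=\{A_t\}$, where the parameter set and $\{(t,r):r\in A_t\}$ are semialgebraic.
- It is *rich* if it contains all balls of radius at most $1/4$, or if every halfspace agrees on $\mathcal R$ with one of its members.

Balls, ellipsoids, rotated boxes, and zonotopes with a fixed number $k\ge d$ of generators have both properties.

Let $\widehat P_n$ be the empirical law of $n$ independent draws from $P$. It represents perfect retrieval of $n$ neighbors. A parametric class has finite VC dimension, so $\mathbb E\|P-\widehat P_n\|_{\mathcal A}\le Cn^{-1/2}$.

**Definition 1** (Resolution). The *regret floor* and the *resolution* of a proper rule are
$$\rho_n(S)=\sup_{P\in\mathcal P_M}\mathbb E D_S(P,\widehat P_n),$$
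$$\varepsilon_n(S)=\sup\{\|P-Q\|_{\mathcal A}:P\in\mathcal P_M,\ Q\in\mathcal P,\ D_S(P,Q)\le\rho_n(S)\}.$$

Rescaling $S$ does not change its resolution. Our goal is to minimize $\varepsilon_n(S)$ over $S$. Constants $c,C>0$, and the meaning of "large $n$", depend only on $d$, $M$ and the geometry. In particular, they do not depend on $S$.

## 4 Optimal Scores for Retrieval

We first state the three rates (Sec. 4.1). We then construct the optimal score (Sec. 4.2), derive local coverage (Sec. 4.3), and treat geometries known before training (Sec. 4.4). Proofs are in App. A.

### 4.1 Three Resolution Rates

Throughout, let $\gamma=(d+1)/(4d)$.

**Theorem 2** (Optimal resolution). *Let $\mathcal A$ be parametric and rich. For large $n$:*

*(a) $\varepsilon_n(\mathrm{ES})\asymp n^{-1/(d+2)}$.*

*(b) $\displaystyle\inf_{S\text{ kernel}}\varepsilon_n(S)\asymp n^{-1/(d+1)}$.*

*(c) $\displaystyle c\,n^{-\gamma}\le\inf_{S\text{ proper}}\varepsilon_n(S)\le C\big(n^{-1}\log^4n\big)^{\gamma}$.*

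The infima allow $S$ to depend on $n$. Thus (b) covers every choice of kernel bandwidth, and (c) covers rules designed for one neighborhood size. Table 1 restates the rates as the number of neighbors needed for resolution $\varepsilon$.

| Score | Exponent $q$ | $d=2$ | $d=6$ | $d=12$ |
|---|---|---|---|---|
| Energy | $d+2$ | 4 | 8 | 14 |
| Best kernel | $d+1$ | 3 | 7 | 13 |
| Best proper | $4d/(d+1)$ | 8/3 | 24/7 | 48/13 |

Table 1: Resolution $\varepsilon$ requires $n=\varepsilon^{-q}$, up to constants and logarithms. The columns are the dimensions of the ellipsoids in the FacCP experiments.

**Interpretation.** A kernel score pays for sampling noise in every direction to which it is sensitive, and ellipsoid boundaries supply very many directions. A nonlinear score can concentrate on the few directions in which a forecast has substantial structure. The lower bound shows that this gives no advantage on a histogram with about $\sqrt n$ cells. At that scale, the averaged curvature of any proper rule behaves like a kernel.

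### 4.2 A Score That Attains the Optimal Exponent

Fix a parametric class. We treat the coarse and fine parts of its sets separately.

**Coarse structure.** Let $\mathcal D_j$ be the partition of $\mathcal R$ into cubes of side $2^{-j}$, and let $\Pi_j$ average over these cubes. The Brier score at this level and its regret are
$$B_j(Q,r)=\sum_{I\in\mathcal D_j}\big(Q(I)-1_I(r)\big)^2,\qquad D_j^B=\sum_{I\in\mathcal D_j}\big(P(I)-Q(I)\big)^2.$$

**Boundary dictionary.** Put $h=2^{-j}$ and $\lambda=h^{d/2}$. Lemma 7 gives at most $e^{Cj}$ convex sets that bracket all members of $\mathcal A$ within volume $Ch^{(d+1)/2}$. For each such set $A'$, include the two functions
$$\pm\frac{1_{A'}-\Pi_j1_{A'}}{C_0\sqrt h}$$
in a dictionary $\phi_1,\dots,\phi_N$. A suitable constant $C_0\ge1$ ensures $\|\phi_i\|_2\le1$ and $|\phi_i|\le h^{-1/2}$. Set $L=\log(N+1)\le Cj$.

**Sparse fit.** Let $\kappa=M+4$. An action is a probability vector $\nu=(\nu_0,\dots,\nu_N)$ such that $f_\nu=\sum_{i\ge1}\nu_i\phi_i$ satisfies $\|f_\nu\|_2\le2\sqrt\kappa\,\lambda$. Its loss is
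$$\ell_j(\nu,r)=-f_\nu(r)+\frac{\|f_\nu\|_2^2}{2\lambda}+\kappa\lambda(1-\nu_0)+\frac\lambda L\sum_{i=0}^N\nu_i\log\nu_i.\tag{1}$$
The first two terms fit $f_\nu/\lambda$ by least squares. The third is an $\ell_1$ penalty, and the fourth stabilizes the fit. Let $\nu_Q$ be the unique minimizer of $Q\ell_j(\nu,\cdot)$. Then $S_j(Q,r)=\ell_j(\nu_Q,r)$ is proper, and we set
$$S_{\mathcal A}=\sum_{j\ge1}\Big(j^{-2}B_j+j^{-4}2^{-jd/2}S_j\Big).\tag{2}$$

A countable mixture of these rules removes the dependence on $\mathcal A$. Define $\omega(t)=\big(t\log^4(e^4+1/t)\big)^\gamma$, with $\omega(0)=0$.

**Theorem 3** (One score for all parametric geometries). *There is a bounded, strictly proper rule $S^\star$, depending only on $d$ and $M$, with the following properties for every $P\in\mathcal P_M$ with density $p$.*

*(i) For every parametric class $\mathcal A$ and every $Q\in\mathcal P$,*
$$\|P-Q\|_{\mathcal A}\le C_{\mathcal A}\,\omega\big(D_{S^\star}(P,Q)\big).$$

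*(ii) If the $R_t$ are independent with densities $p_t\le M$, and $(w_t)$ is a fixed finite probability vector, then*
$$\mathbb ED_{S^\star}\Big(P,\sum_tw_t\delta_{R_t}\Big)\le C\Big(\Big\|\sum_tw_tp_t-p\Big\|_2^2+\max_tw_t\Big).$$

*(iii) For every $Q\in\mathcal P$, $\ \mathrm{Var}_{R\sim P}\big(S^\star(Q,R)-S^\star(P,R)\big)\le C\,D_{S^\star}(P,Q)$.*

Part (ii) gives $\rho_n(S^\star)\le C/n$, as for the energy score. Part (i) is a Pinsker-type inequality that remains informative for discrete forecasts. By Theorem 2(c), no proper rule with floor $O(1/n)$ satisfies it on a rich class with an exponent larger than $\gamma$.

### 4.3 Pivotality and Local Coverage

Let $P_x\in\mathcal P_M$, with density $p_x$, be the residual law at query $x$, and let $Q_x$ be its forecast. As in FacCP, a constructor maps $Q$ to nested sets $\Gamma_a(Q)$. The nonconformity score of $r$ is $\inf\{a\ge0:r\in\Gamma_a(Q_x)\}$. Write $F_x$ and $F$ for its conditional and marginal distribution functions.

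A constructor is *mass-indexed in $\mathcal A$* if $\Gamma_a(Q)=\mathbb R^d$ for $a\ge1$ and
$$\Gamma_a(Q)\in\mathcal A,\qquad Q(\operatorname{int}\Gamma_a(Q))\le a\le Q(\Gamma_a(Q))\qquad(0\le a<1).$$
Mahalanobis ellipsoids become mass-indexed when their radius is set to its $a$-quantile under $Q$. This indexing makes a correct forecast exactly pivotal. Since convex boundaries are $P_x$-null,
$$\sup_{0\le a\le1}|F_x(a)-a|\le\|P_x-Q_x\|_{\mathcal A}.\tag{3}$$
We use the mean defect $\bar\Delta=\mathbb E_X\sup_a|F_X(a)-F(a)|$, which is at most the uniform defect of FacCP.

Consider $H$ fixed candidate encoders. Their weights $w^k_t(x)$ depend only on $x$ and the reference queries $X_t$. Select the candidate with the smallest average $S^\star$ on $m'$ validation points. Then compute the split-conformal threshold $\widehat q_\alpha$ from $n_{\rm cal}\ge1/\alpha$ further points. All observations are i.i.d.

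**Corollary 4** (Geometry chosen after training). *Let*
$$\eta=\min_{k\le H}\mathbb E\Big[\Big\|\sum_tw_t^k(X)p_{X_t}-p_X\Big\|_2^2+\max_tw_t^k(X)\Big]+\frac{\log H}{m'}.$$
*For every parametric $\mathcal A$ and every constructor mass-indexed in $\mathcal A$, chosen at any time before calibration,*
$$\mathbb E\bar\Delta\le C_{\mathcal A}\,\omega(\eta),\qquad\mathbb E\big|F_X(\widehat q_\alpha)-(1-\alpha)\big|\le C_{\mathcal A}\,\omega(\eta)+Cn_{\rm cal}^{-1/2}.$$

No stability of $\Gamma$ is assumed. It may be a discontinuous function of the retrieved law.

### 4.4 Geometry Known Before Training

Fix a positive ridge and an inflation $a>0$. Let $E(Q)$ be the FacCP ellipsoid of Mahalanobis radius $a$, formed from the mean and regularized covariance of $Q$.

**Proposition 5** (Two cases without a price). *For large $n$:*

*(a) There is a bounded proper rule $S$ such that $P\in\mathcal P_M$ and $D_S(P,Q)\le\rho_n(S)$ imply*
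$$|P(E(Q))-Q(E(Q))|\le Cn^{-1/2}\log^{3/2}n.$$

*(b) For the class of axis-parallel boxes, there is a kernel score with $\varepsilon_n(S)\le Cn^{-1/2}\log^dn$.*

Part (a) shows that neither a curved boundary nor dependence of the set on the forecast causes the barrier in Theorem 2(c). The barrier comes from leaving the choice of set open.

## 5 A Controlled Example

The lower bounds correspond to actual ranking errors between retrieval schemes. Let $X=(T,U)$, where $T$ is uniform on $\{-1,0,1\}$ and determines the residual law. The nuisance coordinate $U$ is independent and uniform on $[0,1/2]$. Two schemes use the same i.i.d. bank of size $m$.

- **Local retrieval** gives equal weight to the $n$ nearest references in $X$. It keeps the nuisance coordinate.
- **Pooled retrieval** gives equal weight to all references with the same $|T|$. It discards the nuisance coordinate, but also the sign of $T$.

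**Proposition 6** (The loss prefers the less pivotal scheme). *Let $n$ be large. Let $S$ be bounded and proper, with $\rho_n(S)>0$ and $\rho_N(S)\to0$ as $N\to\infty$. There are three residual laws in $\mathcal P_M$ such that, for all sufficiently large $m$:*

1. *Pooled retrieval has strictly smaller expected loss.*
2. *Local retrieval has $\mathbb E\bar\Delta\le Cn^{-1/2}$ for every mass-indexed ellipsoidal constructor.*
3. *Pooled retrieval has $\mathbb E\bar\Delta\ge cn^{-\gamma}$ for mass-indexed balls about some fixed center.*

*The last bound strengthens to $cn^{-1/(d+1)}$ for kernel scores and to $cn^{-1/(d+2)}$ for the energy score.*

The comparison is between population losses, so more validation data cannot correct it.

## 6 Conclusion

The training loss limits the coverage that a reusable retrieved law can be guaranteed to have. Kernel scores need $\varepsilon^{-(d+1)}$ neighbors to resolve an error $\varepsilon$ on ellipsoids. For general proper scores, $\varepsilon^{-4d/(d+1)}$ neighbors are necessary and, up to logarithms, sufficient.

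**Limitations.** A logarithmic gap remains in Theorem 2(c), and all constants depend on $d$. The dictionaries are large, and we make no claim that $S^\star$ is practical. The general lower bound uses rough densities, so smoothness assumptions may change its exponent. It does not cover selection criteria other than proper scores of the retrieved law. Corollary 4 controls the average over queries rather than the supremum. Proposition 5(a) treats one inflation level; we have not determined the rate for all levels of that constructor simultaneously.

## A Proofs

### A.1 Convex sets and the kernel upper bounds

For convex $A$, the points of $\mathcal R$ within distance $\delta$ of $\partial A$ have volume at most $C\delta$. In a grid of side $h$, at most $Ch^{1-d}$ cubes therefore meet both $A$ and its complement. We call them *boundary cubes*. In particular, $\|1_A-\Pi_j1_A\|_2^2\le C2^{-j}$.

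The function $(\Pi_i-\Pi_{i-1})1_A$ is bounded by one, constant on level-$i$ cubes, and supported on at most $C2^{i(d-1)}$ of them. Telescoping and Cauchy–Schwarz give
$$|(P-Q)\Pi_j1_A|\le C\sum_{i=1}^j2^{i(d-1)/2}\sqrt{D_i^B}.\tag{4}$$

**Lemma 7** (Brackets). *Let $\mathcal A$ be parametric and $0<\delta\le1/3$. There are at most $(C/\delta)^C$ pairs of closed convex sets $A^-\subset A^+$ with $\mu(A^+\setminus A^-)\le C\delta$, such that each $A\in\mathcal A$ satisfies $A^-\subset\operatorname{int}A\subset A\subset A^+$ on $\mathcal R$ for some pair.*

*Proof.* Write $A^\delta$ for the closed $\delta$-neighborhood of $A$. By the Tarski–Seidenberg theorem, $\{A^\delta:A\in\mathcal A,\delta>0\}$ is a semialgebraic family. Such families have finite VC dimension (van den Dries, 1998, Ch. 5). By Sauer's lemma, the sets $A^\delta$ have at most $(C/\delta)^C$ traces on a $\delta$-dense grid in $[-1,2]^d$.

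Choose one $A_0$ for each trace. Put $A^+=A_0^{2\delta}$, and let $A^-$ consist of the centers of closed $3\delta$-balls contained in $A_0$. The volume bound follows from the boundary estimate above.

If $A^\delta$ and $A_0^\delta$ have the same trace, every point of $A$ or $A_0$ in $[-1,2]^d$ is within $2\delta$ of the other set. Thus $A\cap\mathcal R\subset A^+$. If $r\in\mathcal R\setminus\operatorname{int}A$, separation gives a unit vector $v$ with $\operatorname{dist}(r+3\delta v,A)\ge3\delta$. Then $r+3\delta v\notin A_0$, so $r\notin A^-$. □

*Proof of the upper bound in Theorem 2(b).* Take the kernel score $S=\sum_{i=1}^j2^{-(j-i)/2}B_i$. Then $\rho_n\le C/n$ and $D_i^B\le2^{(j-i)/2}D_S$. The right side of (4) is at most $C2^{j(d-1)/2}\sqrt{D_S}$.

The remainder $1_A-\Pi_j1_A$ is supported on the boundary cubes. Their $P$-mass is at most $C2^{-j}$, and their $Q$-mass exceeds their $P$-mass by at most $C2^{j(d-1)/2}\sqrt{D_j^B}$. Hence $\varepsilon_n\le C(2^{-j}+2^{j(d-1)/2}n^{-1/2})$. Choose $2^j\asymp n^{1/(d+1)}$. □

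*Proof of the upper bound in Theorem 2(a).* For any kernel score,
$$\rho_n=n^{-1}\sup_{P\in\mathcal P_M}P\|\Phi-P\Phi\|^2.\tag{5}$$
Thus $\rho_n(\mathrm{ES})\asymp1/n$. In terms of characteristic functions, $D_{\rm ES}=c_d\int|\chi_P-\chi_Q|^2|\xi|^{-d-1}d\xi$ (Székely & Rizzo, 2013). For smooth compactly supported $f$, it follows that
$$|(P-Q)f|\le C\sqrt{D_{\rm ES}}\,\|f\|_{\dot H^{(d+1)/2}}.$$

Mollify, at scale $\delta$, the indicators of the inner and outer $\delta$-parallel bodies of $A\cap\mathcal R$. This gives $f^-\le1_{\operatorname{int}A}\le1_A\le f^+$ on $\mathcal R$, with $P(f^+-f^-)\le C\delta$. Derivatives of order $k\ge1$ are $O(\delta^{-k})$ and are supported on volume $O(\delta)$. So $\|f^\pm\|_{\dot H^k}^2\le C\delta^{1-2k}$.

Cauchy–Schwarz between $k=1$ and $k=d$ gives $\|f^\pm\|^2_{\dot H^{(d+1)/2}}\le C\delta^{-d}$. Therefore $\varepsilon_n\le C(\delta+\delta^{-d/2}n^{-1/2})$. Choose $\delta=n^{-1/(d+2)}$. □

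### A.2 Checkerboard perturbations

Let $1/h$ be an integer, and partition $\mathcal R$ into $K=h^{-d}$ cubes indexed by lattice points $k$. On cube $k$, let $\psi_k$ be the $\pm1$ checkerboard on its $2^d$ half-size subcubes. Set $\psi_k=0$ elsewhere.

For $\theta\in[-1,1]^K$, let $P_\theta\in\mathcal P_M$ have density $1+\sum_k\theta_k\psi_k$. For a set $A$, put $b_k=h^{-d}\int_A\psi_k\in[-1/2,1/2]$. Then
$$P_\theta(A)-P_{\theta'}(A)=h^d\,b^\top(\theta-\theta').\tag{6}$$

**Lemma 8** (Sets point in many directions). *If $\mathcal A$ is rich and $h$ is small, there is a random $A\in\mathcal A$ with*
$$ch^{1-d}\le|b|^2\le Ch^{1-d}\ \text{ almost surely},\qquad\mathbb E\,bb^\top\preceq Ch\,I.$$
*Moreover, $D_{\rm ES}(P_\theta,\mu)\le Ch^{2d+1}|\theta|^2$.*

*Proof.* We first choose $A$ so that, for $x,y\in\mathcal R$,
$$\mathbb P(x,y\in A)=g(|x-y|)+g_1(x)+g_1(y),$$
where $g$ is smooth on $[0,\sqrt d]$ and $g'(0)<0$.

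For halfspaces, take a uniform direction and an offset uniform on $[-\sqrt d,\sqrt d]$. The probability of separating $x$ from $y$ is proportional to $|x-y|$, so $g(t)=-ct$.

For balls, take a center uniform on $[-1,2]^d$ and a radius with a smooth density $q$ supported in $[1/8,1/4]$. Then $g_1=0$ and $g(t)=3^{-d}\int\varrho^dV(t/\varrho)q(\varrho)\,d\varrho$, where $V(t)$ is the overlap volume of two unit balls at distance $t$. The function $V$ is smooth on $[0,2)$ with $V'(0)<0$, which handles $t<1/4$. The substitution $\varrho=ty$ shows smoothness for all $t>0$.

Since each $\psi_k$ has integral zero,
$$\mathbb Eb_kb_l=h^{-2d}\iint\psi_k(x)\psi_l(y)\,g(|x-y|)\,dx\,dy.\tag{7}$$
For equal or touching cubes, subtracting $g(0)$ bounds this by $Ch$.

For other pairs, write $\psi_k=\partial_1\cdots\partial_dT_k$. Here $T_k$ is, up to sign, a product of tent functions on cube $k$, and $\|T_k\|_1\le h^{2d}$. Derivatives of $g(|z|)$ of order $2d$ are $O(|z|^{1-2d})$. Integration by parts gives $|\mathbb Eb_kb_l|\le Ch|k-l|^{1-2d}$. Because $d\ge2$, the absolute row sums are at most $Ch$, so $\mathbb Ebb^\top\preceq ChI$.

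The claim about the energy score follows from the halfspace case, since $D_{\rm ES}(P_\theta,\mu)=-\frac12\sum_{k,l}\theta_k\theta_l\iint\psi_k(x)\psi_l(y)|x-y|$.

Finally, expand $g$ at zero in (7). Strict negative definiteness of Euclidean distance gives $\mathbb Eb_k^2=ch+O(h^2)$ with $c>0$. Hence $\mathbb E|b|^2\ge ch^{1-d}$. Only boundary cubes contribute to $b$, so $|b|^2\le Ch^{1-d}$ always. An event $\{|b|^2\ge c'h^{1-d}\}$ therefore has probability bounded below. Conditioning on it changes the matrix bound only by a constant factor. □

### A.3 The lower bounds

The following lemma implies all three lower bounds in Theorem 2.

**Lemma 9** (Pairs that are cheap to merge). *Let $\mathcal A$ be rich, $n$ large, and $S$ proper. There are $P^\pm\in\mathcal P_M$, with midpoint $Q$, and $A\in\mathcal A$ such that*
$$D_S(P^+,Q)+D_S(P^-,Q)\le\rho_n(S)/2,\qquad P^+(A)-Q(A)\ge cn^{-\gamma}.$$
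*For kernel scores, $\gamma$ can be replaced by $1/(d+1)$. For the energy score, it can be replaced by $1/(d+2)$.*

*Proof for kernel scores.* Take $P^\pm=P_{\pm b}$, with $b$ from Lemma 8, so that $Q=\mu$. By (6), the gap on $A$ is $h^d|b|^2\ge ch$.

For the energy score, both regrets are at most $Ch^{d+2}$. It suffices to take $h$ of order $n^{-1/(d+2)}$ with a small constant.

For a general kernel, put $v_k=\int\psi_k\Phi\,d\mu$. The functions $h^{-d/2}\psi_k$ are orthonormal and have mean zero. Bessel's inequality and (5) give $\sum_k\|v_k\|^2\le h^dn\rho_n$. Hence
$$\mathbb E\Big\|\sum_kb_kv_k\Big\|^2\le Ch^{d+1}n\rho_n.$$
Some realization of $A$ has both regrets at most this value. Take $h$ of order $n^{-1/(d+1)}$ with a small constant.

*Proof for all proper scores.* We may assume $\rho_n<\infty$. Choose the finest grid with $2K^2\le n$, and put $s^2=K/(40n)$. Then
$$h\asymp n^{-1/(2d)},\qquad Ks^2\asymp1,\qquad Ks^3\to0.$$
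By propriety, $G(\theta)=-P_\theta S(P_\theta,\cdot)$ is a finite supremum of affine functions of $\theta$. It is therefore convex.

**Step 1: the floor bounds a Jensen gap.** Fix $\xi\in[-2/3,2/3]^K$, and assume $s\le1/12$. Let $\sigma$ be a vector of independent uniform signs. Let $e$ be an independent vector of i.i.d. Bernoulli($q$) variables, and write $e\sigma$ for the coordinatewise product. Put $\Psi_\xi(q)=\mathbb EG(\xi+se\sigma)$. We claim that
$$\Psi_\xi(1)-\Psi_\xi(1/2)\le2\rho_n.\tag{8}$$

Draw $n$ points from $P_{\xi+s\sigma}$. Their cube labels are uniform and independent of $\sigma$. By Chebyshev's inequality, every cube receives at most $2n/K$ points with probability at least $1-K^2/n\ge1/2$. Condition on such labels.

Within cube $k$, the $\chi^2$ divergence between the one-point laws for $\sigma_k=\pm1$ is at most $4s^2/(1-(3/4)^2)\le10s^2$. The same bound holds for the Kullback–Leibler divergence. By Pinsker's inequality, the two laws of all data in that cube are within total variation $\sqrt{10ns^2/K}=1/2$. They can thus be written as $\frac12\Lambda_0+\frac12\Lambda_\pm$, with a common probability law $\Lambda_0$.

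Generate the data by using $\Lambda_0$ when $e_k=0$ and $\Lambda_{\sigma_k}$ when $e_k=1$, with $q=1/2$. Given the data, $e$ and $e\sigma$, the signs with $e_k=0$ remain uniform. Consequently, the conditional mean of $P_{\xi+s\sigma}S(\widehat P_n,\cdot)$ is
$$P_{\xi+se\sigma}S(\widehat P_n,\cdot)\ge-G(\xi+se\sigma).$$
The expected regret given these labels is at least $\Psi_\xi(1)-\Psi_\xi(1/2)$. Regret is nonnegative for all other labels, which proves (8).

**Step 2: the Jensen gap bounds average curvature.** Convolve $G$ with a smooth probability density supported in $[-1/20,1/20]^K$. The result $\widetilde G$ is smooth and convex on $[-3/4,3/4]^K$.

Give $\xi$ independent coordinates with density $\varphi(t)=2\cos^2(\pi t)$ on $[-1/2,1/2]$, and set $\Psi(q)=\mathbb E\widetilde G(\xi+se\sigma)$. This is a polynomial in $q$. Averaging (8) and applying the mean value theorem gives $q\in(1/2,1)$ with $\Psi'(q)\le4\rho_n$. For this $q$, let
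$$\varphi_q=(1-q)\varphi+\tfrac q2\varphi(\cdot-s)+\tfrac q2\varphi(\cdot+s),\qquad\varpi=\varphi_q^{\otimes K}.$$

Differentiate the product law of $e$, and write each resulting second difference as an integral. This gives
$$\Psi'(q)=\frac{s^2}2\sum_k\mathbb E\,\partial_k^2\widetilde G(x^{(k)}).$$
The coordinates of $x^{(k)}$ are independent. All but the $k$th have density $\varphi_q$. The $k$th is $\xi_k+s\tau$, where $\tau$ has the triangular density on $[-1,1]$.

If $|t|\le1/2-2s$, the values of $\varphi$ on $[t-s,t+s]$ are within a factor $9$ of one another. The density of $\xi_k+s\tau$ is therefore at least $\varphi_q/9$ there. With $\Omega=[-1/2+2s,1/2-2s]^K$, nonnegativity of $\partial_k^2\widetilde G$ gives
$$\int_\Omega\operatorname{tr}\nabla^2\widetilde G(x)\,\varpi(x)\,dx\le72\rho_n/s^2.$$

Let $u=b/|b|$, with $b$ from Lemma 8, so that $\mathbb Euu^\top\preceq(C/K)I$. Draw $x\sim\varpi$ independently, and put $Y(x,u)=1_\Omega(x)\,u^\top\nabla^2\widetilde G(x)u\ge0$. Then
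$$\mathbb EY\le C\rho_n/(Ks^2)\le C\rho_n.\tag{9}$$

**Step 3: curvature is small along a segment of constant length.** For a small constant $t_0$, let $\mathcal F$ be the event that
$$x+tu\in\Omega\quad\text{and}\quad\varpi(x+tu)\ge\varpi(x)/4\qquad\text{for all }|t|\le t_0.$$
The density $\varphi$ vanishes quadratically at its endpoints. So the first condition fails with probability at most
$$C\sum_k\mathbb E(s+t_0|u_k|)^3\le C(Ks^3+t_0^3).$$

For the second condition, let $f=\sqrt\varpi$. The function $\sqrt{\varphi_q}$ is the Euclidean norm of three weighted translates of $\sqrt\varphi$. It is therefore Lipschitz, and
$$\int\big((\sqrt{\varphi_q})'\big)^2\le\int\big((\sqrt\varphi)'\big)^2=\pi^2.$$
Cross terms between coordinates integrate to zero, so $\int(\partial_uf)^2\le\pi^2$ for each unit vector $u$. By Minkowski's inequality,
$$W(x)=\sup_{|t|\le t_0}|f(x+tu)-f(x)|\quad\text{satisfies}\quad\int W^2\le4\pi^2t_0^2.$$
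Failure of the second condition implies $f(x)\le2W(x)$, which has probability at most $16\pi^2t_0^2$. Thus $\mathbb P(\mathcal F)\ge1/2$ for small $t_0$ and large $n$.

On $\mathcal F$ we have $\varpi(x)\le4\varpi(x+tu)$. Changing variables for each $t$ and $u$ gives
$$\mathbb E\Big[1_{\mathcal F}\int_{-t_0}^{t_0}Y(x+tu,u)\,dt\Big]\le8t_0\,\mathbb EY.$$
By (9), some $(x,u)\in\mathcal F$ therefore satisfies
$$\widetilde G(x+t_0u)+\widetilde G(x-t_0u)-2\widetilde G(x)=\int_{-t_0}^{t_0}(t_0-|t|)\,Y(x+tu,u)\,dt\le Ct_0^2\rho_n.$$
Here $C$ does not depend on $t_0$, so we may require $Ct_0^2\le1/2$.

**Step 4: conclusion.** The left side is an average of second differences of $G$. Hence some $\theta$, with $\theta\pm t_0u\in[-1,1]^K$, has
$$G(\theta+t_0u)+G(\theta-t_0u)-2G(\theta)\le\rho_n/2.$$
For $P^\pm=P_{\theta\pm t_0u}$ and $Q=P_\theta$, this second difference equals $D_S(P^+,Q)+D_S(P^-,Q)$. By (6), the gap on $A$ is
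$$t_0h^d|b|\ge ch^{(d+1)/2}\ge cn^{-\gamma}.\qquad\square$$

### A.4 The optimal score

Use the notation of Sec. 4.2 at level $j$. Write $f_Q=f_{\nu_Q}$, $D_j=D_{S_j}(P,Q)$ and $\delta_j=\max_i|(P-Q)\phi_i|$. The objective $J_Q(\nu)=Q\ell_j(\nu,\cdot)$ is continuous and strictly convex on a compact convex set. Its minimizer is thus continuous in the numbers $Q\phi_i$, and $S_j$ is measurable.

**Lemma 10** (One level). *For $P\in\mathcal P_M$ and $Q\in\mathcal P$,*
$$\frac{\|f_Q-f_P\|_2^2}{2\lambda}\le D_j\le\min\Big\{\frac{L\delta_j^2}{2\lambda},\ C\lambda\Big\}.$$
*If $D_j\le\lambda^3$, then $\delta_j\le C\lambda$.*

*Proof.* We have $D_j=J_P(\nu_Q)-J_P(\nu_P)$. The lower bound follows from the quadratic term in (1) and the optimality of $\nu_P$.

Negative entropy is $1$-strongly convex in $\ell_1$ on the simplex. With $z=\|\nu_Q-\nu_P\|_1$, optimality of $\nu_Q$ gives
$$D_j=J_Q(\nu_Q)-J_Q(\nu_P)+(Q-P)(f_Q-f_P)\le-\frac\lambda{2L}z^2+\delta_jz\le\frac{L\delta_j^2}{2\lambda}.$$
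Also $|Pf_\nu|\le\sqrt M\|f_\nu\|_2$, and the entropy term lies in $[-\lambda,0]$. Thus $|J_P|\le C\lambda$ on the action set, which gives the other upper bound.

Now suppose $D_j\le\lambda^3$. The action with $\nu_0=1$ has loss zero, so $J_P(\nu)\le\lambda$ for both $\nu=\nu_P$ and $\nu=\nu_Q$. With $y=\|f_\nu\|_2/\lambda$, this implies
$$\tfrac12(y-\sqrt M)^2+\kappa(1-\nu_0)\le2+M/2=\kappa/2.$$
Hence $\nu_0\ge1/2$ and $y<2\sqrt\kappa$. The norm constraint is inactive at both minimizers, and the entropy then makes all their coordinates positive.

For $\nu=\nu_Q$ and $i\ge1$, the first-order condition reads
$$Q\phi_i-\frac{\langle f_Q,\phi_i\rangle}\lambda=\kappa\lambda+\frac\lambda L\log\frac{\nu_i}{\nu_0}\le\kappa\lambda.$$
The dictionary is symmetric, so the bound holds in absolute value. It holds for $P$ in the same way. Therefore
$$\delta_j\le2\kappa\lambda+\|f_Q-f_P\|_2/\lambda\le(2\kappa+\sqrt2)\lambda.\qquad\square$$

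*Proof of Theorem 3.* We first treat $S_{\mathcal A}$ for one class, taking the brackets of Lemma 7 with $\delta=h^{(d+1)/2}/3$. The series (2) converges uniformly, because $\lambda|S_j|\le h^{(d-1)/2}+C\lambda^2\le C$. It is strictly proper because the masses of dyadic cubes determine a law. Write $D$ for its regret.

(i) Suppose $D\le j^{-4}h^{2d}=j^{-4}\lambda^4$. Then $D_j\le\lambda^3$ and $D_i^B\le i^2D$. For each bracket set $A'$, Lemma 10 and (4) give
$$|(P-Q)(A')|\le C\lambda\sqrt h+Cj\,h^{-(d-1)/2}\sqrt D\le Ch^{(d+1)/2}.$$
Each bracket has $P$-mass gap at most $Ch^{(d+1)/2}$. Sandwiching gives $\|P-Q\|_{\mathcal A}\le C2^{-j(d+1)/2}$.

If $D=0$, let $j\to\infty$. If no $j\ge1$ qualifies, then $D>2^{-2d}$ and (i) is trivial. Otherwise the largest qualifying $j$ satisfies
$$2^{-2d(j+1)}<(j+1)^4D\le CD\log^4(e^4+1/D),$$
which proves (i).

(ii) Put $w=\max_tw_t$ and $\beta=\|\sum_tw_tp_t-p\|_2$. The bias–variance decomposition gives $\mathbb ED_j^B\le\beta^2+w$.

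At a level with $h^d<w$, Lemma 10 gives $j^{-4}\lambda D_j\le Cj^{-4}w$.

Now let $h^d\ge w$. For each $i$, the sum $\sum_tw_t\phi_i(R_t)$ estimates $P\phi_i$ with bias at most $\beta$. Its variance is at most $Mw$, and its summands are bounded by $wh^{-1/2}$. Bernstein's inequality and a union bound give
$$\mathbb E\delta_j^2\le2\beta^2+C(Lw+L^2w^2/h)\le2\beta^2+Cjw.$$
The last step uses $Lw/h\le Cjh^{d-1}\le C$. By Lemma 10, $j^{-4}\lambda\,\mathbb ED_j\le Cj^{-2}(\beta^2+w)$. Summing over levels proves (ii).

(iii) The difference $B_j(Q,r)-B_j(P,r)$ is a constant minus $2(Q-P)(I)$, where $I$ is the cube containing $r$. Its variance is at most $4D_j^B$. The difference for $S_j$ is a constant minus $(f_Q-f_P)(r)$. Its variance is at most $2M\lambda D_j$ by Lemma 10. The weights in (2) are summable, so the triangle inequality in $L^2(P)$ and Cauchy–Schwarz prove (iii).

It remains to combine classes. Every parametric class is contained in one defined by polynomials with rational coefficients. Indeed, treat its real coefficients as extra parameters, and keep those parameter values for which the set is closed and convex. This is a first-order condition, hence semialgebraic.

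There are countably many such classes $\mathcal A_1,\mathcal A_2,\dots$. Let $C_k\ge1$ bound $|S_{\mathcal A_k}|$ and its constants in (ii) and (iii). Set
$$S^\star=\sum_k2^{-k}C_k^{-1}S_{\mathcal A_k}.$$
Boundedness and (ii) follow by summation, and (iii) follows by Cauchy–Schwarz. The function $\omega$ is increasing and $\omega(t)/t$ is decreasing. So $D_{S_{\mathcal A_k}}\le2^kC_kD_{S^\star}$ gives (i). □

Parts (i) and (ii), with equal weights, give the upper bound in Theorem 2(c). This completes the proof of Theorem 2.

### A.5 Selection and calibration

*Proof of Corollary 4.* Condition on the reference bank. Let $Z_k=S^\star(Q_X^k,R)-S^\star(P_X,R)$, with mean $r_k$ and validation average $\bar Z_k$. Boundedness and Theorem 3(iii) give $|Z_k|\le C$ and $\mathbb EZ_k^2\le Cr_k$. For a small constant $t>0$,
$$\mathbb Ee^{-2tZ_k}\le1-2tr_k+4t^2\,\mathbb EZ_k^2\le e^{-tr_k}.$$
Hence $\mathbb E\max_k(r_k-2\bar Z_k)\le\log H/(tm')$. The selected index $\hat k$ minimizes $\bar Z_k$, so
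$$\mathbb Er_{\hat k}\le2\min_kr_k+\log H/(tm').$$
Average over the bank, applying Theorem 3(ii) conditionally on the queries. This gives $\mathbb Er_{\hat k}\le C\eta$.

Let $\zeta=\mathbb E_X\|P_X-Q_X^{\hat k}\|_{\mathcal A}$. Since $\omega(t)\le\omega(\eta)(1+t/\eta)$, Theorem 3(i) gives $\mathbb E\zeta\le C\omega(\eta)$. By (3), $\sup_{a\in[0,1]}|F(a)-a|\le\zeta$ and $\bar\Delta\le2\zeta$.

The empirical calibration distribution satisfies $\widehat F(\widehat q_\alpha)\ge1-\alpha$ and $\widehat F(\widehat q_\alpha-)\le1-\alpha+1/n_{\rm cal}$. Therefore
$$|\widehat q_\alpha-(1-\alpha)|\le\zeta+\|\widehat F-F\|_\infty+1/n_{\rm cal}.$$
Apply (3) at $\widehat q_\alpha$ and the Dvoretzky–Kiefer–Wolfowitz inequality. □

*Proof of Proposition 6.* Take $P^\pm$, $Q$ and $A$ from Lemma 9 for the class of balls. Choose $P^0\in\mathcal P_M$ whose $n$-sample empirical law has expected regret greater than $\rho_n/2$. Use these laws for $T=\pm1$ and $T=0$.

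With probability tending to one, the bank has at least $n$ points of each type. Local retrieval then returns $n$ independent draws from the correct law. The VC bound and (3) prove the second claim. Since $S$ is bounded, the limiting expected regret of this scheme exceeds $\rho_n/6$.

Given the values $|T_t|$, the pooled residuals with $|T_t|=1$ are i.i.d. from $Q$. Their empirical law $\widehat Q$ satisfies
$$\sum_\pm D_S(P^\pm,\widehat Q)=\sum_\pm D_S(P^\pm,Q)+2D_S(Q,\widehat Q).$$
Both pools grow without bound and $\rho_N\to0$. So the limiting expected regret of pooled retrieval is at most $\rho_n/6$, proving the first claim.

Use balls concentric with $A$, and put $a=Q(A)$. We have $0<a<1$, since $P^\pm\le2Q$ and $P^+(A)\ne P^-(A)$. Uniform convergence of $\widehat Q$ over balls shows that the score sublevel set at $a$ has $Q$-mass tending to $a$. This set is concentric with $A$, so its symmetric difference with $A$ has vanishing $Q$-mass. Hence $F_x(a)\to P^\pm(A)$ for $T=\pm1$, and
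$$\liminf_{m\to\infty}\mathbb E\bar\Delta\ge\tfrac13|P^+(A)-P^-(A)|.\qquad\square$$

### A.6 Geometry known before training

*Proof of Proposition 5(a).* Let $\Xi(r)=(r,rr^\top)$, and let $\mathcal Z$ be the closure of $\{Q\Xi:Q\in\mathcal P\}$. For $z\in\mathcal Z$, let $q_z(r)$ be the regularized Mahalanobis radius determined by the moments $z$. The ridge makes $q_z(r)$ $C_1$-Lipschitz in $z$, uniformly over $r\in\mathcal R$. Also $\mu(|q_z-a|\le t)\le Ct$.

**Construction.** For $j\ge0$ and $h=2^{-j}$, take a maximal $h$-separated set $\mathcal Z_j\subset\mathcal Z$. For $j\ge1$, give each $z\in\mathcal Z_j$ a parent $z'\in\mathcal Z_{j-1}$ within distance $2h$. Define
$$E_{j,z}^\pm=\{r\in\mathcal R:q_z(r)\le a\pm2C_1h\},\qquad\phi_{j,z}^\pm=1_{E_{j,z}^\pm}-1_{E_{j-1,z'}^\pm},$$
omitting the second term when $j=0$. Then $P|\phi_{j,z}^\pm|\le Ch$ for $P\in\mathcal P_M$.

At level $j$, an action is a probability vector $\nu$ on labeled pairs $(z,\phi)$, with $z\in\mathcal Z_j$ and $\phi\in\{0,\phi^+_{j,z},\phi^-_{j,z}\}$. Its loss is
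$$\sum_{z,\phi}\nu(z,\phi)\big[\,|z-\Xi(r)|^2+h\phi(r)+h^2\log\nu(z,\phi)\big].$$
The Bayes act and the regret of the resulting proper rule are
$$\nu_Q(z,\phi)\propto\exp\big(-|z-Q\Xi|^2/h^2-Q\phi/h\big),\qquad D_j=h^2\,\mathrm{KL}(\nu_Q\|\nu_P).$$
Let $S$ be $|Q\Xi-\Xi(r)|^2$ plus these rules for $j\le J$, where $2^{-J}\ge\sqrt{\log n/n}$.

**The floor.** Let $\delta=|(P-Q)\Xi|+\max_{j\le J,z,\pm}|(P-Q)\phi_{j,z}^\pm|$. For $P_t=(1-t)P+tQ$, we have $\nu_{P_t}\propto\nu_Pe^{tV}$, where
$$V=2z^\top(Q-P)\Xi/h^2-(Q-P)\phi/h.$$
Thus $\mathrm{KL}(\nu_Q\|\nu_P)=\int_0^1t\,\mathrm{Var}_{\nu_{P_t}}(V)\,dt$.

Put $W=|z-P_t\Xi|^2/h^2$. The normalizing sum of $\nu_{P_t}$ is at least $e^{-1}$, as the nearest $z$ with $\phi=0$ shows. Separation gives $\sum_ze^{-W/2}\le C$, and $|P_t\phi|/h\le C+\delta/h$. Therefore $\mathbb E_{\nu_{P_t}}e^{W/2}\le Ce^{\delta/h}$. By Jensen's inequality, $\mathbb E_{\nu_{P_t}}W\le C(1+\delta/h)$. It follows that
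$$D_j\le C\delta^2(1+\delta/h).$$
There are at most $n^C$ functions in the definition of $\delta$. For $Q=\widehat P_n$, Hoeffding's inequality gives $\mathbb E\delta^k\le C(\log n/n)^{k/2}$ for $k=2,3$. Hence $\rho_n(S)\le\eta^2:=C_2n^{-1}\log^2n$, with $C_2\ge1$ independent of $J$.

**The coverage error.** Choose the largest $J$ with $2^{-J}\ge C_3\eta$, where $C_3\ge1$ is fixed below. Suppose $D_S(P,Q)\le\eta^2$. Take $z_J\in\mathcal Z_J$ within $2^{-J}$ of $P\Xi$. Its ancestors satisfy $|z_j-P\Xi|\le2^{1-j}$. So $\nu_P$ gives each of the three pairs at $z_j$ probability at least a constant $c$.

By Pinsker's inequality, $\|\nu_Q-\nu_P\|_1\le\sqrt{2D_j}/h\le\sqrt2/C_3$. Choose $C_3$ to make this at most $c/2$. The identity
$$Q\phi=h\log\frac{\nu_Q(z,0)}{\nu_Q(z,\phi)}$$
and its counterpart for $P$ now give $|(P-Q)\phi^\pm_{j,z_j}|\le C\sqrt{D_j}$. Telescoping and Cauchy–Schwarz yield
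$$|(P-Q)(E^\pm_{J,z_J})|\le C\sqrt{J+1}\,\eta.$$
Finally, $|(P-Q)\Xi|\le\eta$ implies $|Q\Xi-z_J|\le2^{1-J}$. The sets $E^\pm_{J,z_J}$ therefore bracket $E(Q)$ on $\mathcal R$, with $P$-mass gap at most $C\eta$. □

*Proof of Proposition 5(b).* Let $J=\lceil\log_2n\rceil$. Average the Brier scores of the $(J+1)^d$ product partitions with side lengths $2^{-j_1},\dots,2^{-j_d}$, where $0\le j_i\le J$. This is a kernel score with $\rho_n\le1/n$.

A half-open box with vertices on the level-$J$ grid is a disjoint union of cells, using at most $2^d$ from each partition. By Cauchy–Schwarz, its probability error is at most $2^{d/2}(J+1)^d\sqrt{D_S}$. On $\mathcal R$, every axis-parallel box and its interior lie between two such boxes whose $P$-masses differ by at most $C/n$. □
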